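\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sharp Boundary Hitting Times for Bits with a Preference in Estimation of Distribution Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling noise drives the frequencies of an estimation of distribution algorithm to the ends of their range. For a neutral bit, Doerr and Zheng showed that this takes $\Theta(N)$ expected iterations, where $N=K^2/2$ for the cGA, $N=\mu$ for the UMDA, and $N=\mu/\rho^2$ for PBIL. They left open how to obtain upper bounds for bits that weakly prefer one value.

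We solve this problem for all three algorithms. If the preference shifts the expected frequency at the hitting time by at most $\beta$, then the expected boundary hitting time is $O(N(1+\beta\log N))$. The case $\beta=0$ is the bound for neutral bits, which we obtain with its exact constant. For polynomially related parameters, with $\lambda\ge2\mu$ in the case of PBIL and the UMDA, the bound is sharp for every $\beta$. Hence the worst case is $\Theta(N\log N)$, and a preference can slow a bit down by an unbounded factor. This happens even on strictly monotone functions.

With margins $1/D$ and $1-1/D$, we also determine the worst-case expected time to reach the preferred margin. It is $\Theta(KD+K^2\log D)$ for the cGA and $\Theta(D/\rho+\mu\rho^{-2}\log D)$ for PBIL.
\end{abstract}

\section{Introduction}

An estimation of distribution algorithm (EDA) keeps a probability distribution on the search space, draws samples from it, and shifts it towards the better samples. A univariate EDA for a function $f:\{0,1\}^D\to\R$ describes this distribution by one frequency per bit. The classic examples are the compact genetic algorithm (cGA)~\cite{HLG}, population-based incremental learning (PBIL)~\cite{Bal}, and its special case, the univariate marginal distribution algorithm (UMDA)~\cite{MP}.

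Even without a fitness signal, a frequency eventually approaches $0$ or $1$. The speed of this \emph{genetic drift} governs the choice of the parameters, and it is usually measured on a neutral bit. The bits of the common benchmarks, however, are not neutral. They \emph{weakly prefer a one}, which means that changing them from zero to one never lowers the fitness.

Among the \textbf{previous works}, ours is closest to that of Doerr and Zheng~\cite{DZ}. Sharpening estimates from~\cite{FKK,SW}, they proved that a neutral frequency hits the boundary after $\Theta(K^2)$ expected iterations of the cGA and $\Theta(\mu/\rho^2)$ expected iterations of PBIL. For bits with a weak preference they obtained only lower bounds, on the time to move in the wrong direction. At the end of their Section~6 they ask for upper bounds and explain why their domination argument does not give any. They also note that, with margins, no good upper bound is known on the time a neutral frequency needs to reach a prescribed margin. Doerr and Dufay~\cite{DD} extended the analysis to general rank weights, and Ben Jedidia, Doerr, and Krejca~\cite{BDK} to multi-valued variables; see also~\cite{KW}. For bits with a preference, \cite{DD,BDK} again bound only the movement in the wrong direction. To our knowledge, both questions have remained open.

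In population genetics, Altrock, Gokhale, and Traulsen~\cite{AGT} observed that an advantage can increase the conditional fixation time of a mutant, in particular when it acts only below some frequency threshold. We borrow the idea of such a threshold. In their models, selection is a prescribed function of the frequency. The fitness function of an EDA, in contrast, sees only a single sample and knows neither the frequency nor the time.

\textbf{Our results:} Let $N=K^2/2$ for the cGA and $N=\mu/\rho^2$ for PBIL. Let $T$ be the boundary hitting time of the frequency $p_t$ of a bit that weakly prefers a one, and call $E[p_T]-\frac12$ the \emph{advantage} of the bit. We show that the largest value of $E[T]$ over all functions with advantage at most $\beta$ is
\[
\Theta\big(N(1+\beta\log N)\big)\qquad\text{for all }\beta\in[0,\tfrac12].
\]
The case $\beta=0$ is the hitting time bound of~\cite{DZ}. Without a restriction on the advantage, the worst case is $\Theta(K^2\log K)$ for the cGA and $\Theta(\mu\log\mu)$ for the UMDA.

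The upper bound (Theorem~\ref{thm:upper}) holds for all dimensions and sample sizes. The lower bound (Theorem~\ref{thm:lower}) holds when $D\ge N^{\Omega(1)}$ and, for PBIL, $2\mu\le\lambda\le N^{O(1)}$. It is the main technical part of this work. We construct a static, deterministic function on which the other frequencies repeatedly measure $p_t$ and help the bit only when it is about to be lost. In sufficiently large polynomial dimension, this function is strictly monotone.

For EDAs with margins, Theorem~\ref{thm:margins} gives the exact order of the time a neutral frequency needs to reach a prescribed margin. The same upper bound holds for every bit that weakly prefers the corresponding value.

Sections~\ref{sec:framework} and~\ref{sec:notation} describe the algorithms and our notation. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} the lower bound. Margins are treated in Section~\ref{sec:margins}, and Section~\ref{sec:disc} discusses consequences and limitations.

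\section{The Rank-Weight Framework}\label{sec:framework}

We use the formulation of~\cite{DD}. The algorithm starts with $p^0=(\frac12,\dots,\frac12)$. Given $p^t$, it draws $\lambda$ independent samples, in each of which bit $j$ is one with probability $p^t_j$, independently of the other bits. It sorts them by decreasing fitness into $x^{(1)},\dots,x^{(\lambda)}$. Ties are broken by the order of sampling, which has the same effect as breaking them at random. The update is
\[
p^{t+1}=p^t+\sum_{k=1}^{\lambda}\gamma_k\,(x^{(k)}-p^t).
\]
For \emph{PBIL}, $\gamma_k=\rho/\mu$ for $k\le\mu$ and $\gamma_k=0$ otherwise, where $0<\rho\le1$. The \emph{UMDA} is the case $\rho=1$. For the \emph{cGA}, $\lambda=2$ and $\gamma_1=-\gamma_2=1/K$. As in~\cite{DZ}, the frequencies of the cGA are assumed to be well-behaved: the distance from $\frac12$ to the ends of the frequency range is a multiple of $1/K$. There are no margins before Section~\ref{sec:margins}.

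Let $N=1/\sum_k\gamma_k^2$ and $w=\max_k|\gamma_k|$, so that $w=1/K$ or $w=\rho/\mu$. We assume $w\le\frac12$, which excludes only PBIL with $\mu=1$ and $\rho>\frac12$. Exactly $1/(Nw^2)$ weights are nonzero, and
\[
\sum_k|\gamma_k|=\frac1{Nw},\qquad \frac1N\le w\le\frac1{\sqrt N}.
\]

\section{Notation and Basic Facts}\label{sec:notation}

We study the first bit and write $p_t=p^t_1$. We denote the history up to time $t$ by $\mathcal F_t$ and write $s\wedge t=\min\{s,t\}$. The \emph{boundary hitting time} and the \emph{advantage} are
\[
T=\min\{t\mid p_t\le\tfrac23w\text{ or }p_t\ge1-\tfrac23w\},\qquad \beta_f=E[p_T]-\tfrac12 .
\]
For the cGA and the UMDA, $T$ is the absorption time, and $\frac12+\beta_f$ is the probability of absorption in~$1$. PBIL with $\rho<1$ is never absorbed, and $T$ is the hitting time of the boundary region of~\cite{DZ}, with their constant $c=\frac23$.

A \emph{neutral step} from $p$ is a random variable $\xi=\sum_k\gamma_k(B_k-p)$ with independent Bernoulli variables $B_k$ of mean $p$. We have $E[\xi]=0$ and
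\begin{equation}\label{eq:moments}
E[\xi^2]=\frac{p(1-p)}N,\qquad E[\xi^3]=w'(1-2p)E[\xi^2],\qquad E[\xi^4]\le3E[\xi^2]^2+w^2E[\xi^2],
\end{equation}
where $w'=w$ for PBIL and $w'=0$ for the cGA. On a constant function, all frequencies perform independent neutral steps. In that case, as noted in~\cite[Lemma~1]{DD},
\begin{equation}\label{eq:sigma}
E[4p^t_j(1-p^t_j)]=\sigma_t^2,\qquad\text{where }\sigma_t:=(1-1/N)^{t/2}.
\end{equation}

The first lemma is a pathwise form of the one-step domination used in~\cite{DZ}.

\begin{lemma}\label{lem:push}
If the first bit weakly prefers a one, then $p_{t+1}=p_t+\xi_t+b_t$, where $\xi_t$, given $\mathcal F_t$, is a neutral step from $p_t$, and $b_t\in\{0,w,2w,\dots\}$. This remains true if noise independent of the samples is added to the fitness values.
\end{lemma}

\begin{proof}
Rank the samples as if all their first bits were zero. This ranking is independent of the true first bits, so using it in the update changes $p_t$ by a neutral step $\xi_t$. Now pass to the true ranking. No fitness value decreases, and the samples with first bit zero keep their values. Hence none of these samples moves up, and the number of ones among the $\mu$ best samples does not decrease. For PBIL, each additional one adds $w$ to the frequency. For the cGA we take $\mu=1$, and an additional one adds $2w$.
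\end{proof}

For $b>0$, let $\Psi_b(z)=z\ln(z/b)-z+b$ for $z\ge b$, and $\Psi_b(z)=0$ for $z<b$.

\begin{lemma}\label{lem:psi}
For all $p>0$ and $z\ge0$, we have $\Psi_b(z)\le\Psi_b(p)+\Psi_b'(p)(z-p)+(z-p)^2/p$.
\end{lemma}

\begin{proof}
The function $z\ln z-\Psi_b(z)$ is convex. So the first-order Taylor remainder of $\Psi_b$ is at most that of $z\ln z$, which is $z\ln(z/p)-z+p\le(z-p)^2/p$.
\end{proof}

\section{Upper Bounds on the Time to Hit a Boundary}\label{sec:upper}

Let $H(z)=-z\ln z-(1-z)\ln(1-z)$. This is the classical potential for the Wright--Fisher model~\cite{Ewens,BC}. Near the boundary we correct it with a small multiple of the square-root potential of~\cite{DZ}, and set
\[
\Phi(z)=H(z)+16\sqrt{w\min\{z,1-z\}} .
\]

\begin{lemma}\label{lem:phi}
A neutral step $\xi$ from a frequency $p\in[\frac23w,1-\frac23w]$ satisfies $E[\Phi(p+\xi)]\le\Phi(p)-\frac1{2N}$.
\end{lemma}

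\begin{proof}
By symmetry, let $p\le\frac12$. Both $H$ and the square root have a negative fourth derivative, so they lie below their cubic Taylor polynomials at $p$. With~\eqref{eq:moments}, this gives
\begin{align*}
E[H(p+\xi)]-H(p)&\le-\frac1{2N}+\frac{w(1-2p)^2}{6Np(1-p)}\le-\frac1{2N}+\frac{w}{6Np},\\
E[\sqrt{p+\xi}\,]-\sqrt p&\le-\frac{1-p}{16N\sqrt p}\Big(2-\frac wp\Big)\le-\frac1{64N\sqrt p}.
\end{align*}
Since $w/p\le\frac32$, we have $\frac{w}{6p}\le\frac14\sqrt{w/p}$. Add $16\sqrt w$ times the second inequality to the first, and use $\min\{z,1-z\}\le z$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider the cGA or PBIL on any function $f$ whose first bit weakly prefers a one. Then
\[
E[T]\le2N\Big(\ln2+12\sqrt w+\beta_f\big(\ln\tfrac1w+17\big)\Big).
\]
\end{theorem}

\begin{proof}
The function $\Phi$ is concave with $\Phi(0)=0$, and $\Phi(w)/w\le L:=\ln\frac1w+17$. Hence, in Lemma~\ref{lem:push}, the term $b_t$ increases $\Phi$ by at most $\Phi(b_t)\le Lb_t$. Since $E[b_t\mid\mathcal F_t]=E[p_{t+1}-p_t\mid\mathcal F_t]$, Lemma~\ref{lem:phi} shows that $\Phi(p_t)-Lp_t+\frac t{2N}$, stopped at $T$, is a supermartingale. Thus all bounded stopping times $\tau'\le\tau\le T$ satisfy
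\begin{equation}\label{eq:stopped}
E[\tau-\tau']\le2N\big(\Phi(\tfrac12)+L\,E[p_\tau-p_{\tau'}]\big).
\end{equation}
Taking $\tau'=0$ and $\tau=T\wedge t$ shows that $E[T]$ is finite. Letting $t\to\infty$ and using $\Phi(\frac12)\le\ln2+12\sqrt w$ gives the claim.
\end{proof}

For $\beta_f=0$, the leading constant is exact. For the UMDA and the cGA, whose neutral frequencies are Wright--Fisher and Moran chains, this constant is classical~\cite{Ewens}.

\begin{corollary}\label{cor:neutral}
For a neutral bit, $E[T]=(2\ln2+o(1))N$ as $N\to\infty$, uniformly in all parameters.
\end{corollary}

\begin{proof}
Only the lower bound remains. Let $b=N^{-1/8}$ and $p\in[b,1-b]$. For all $z\in[0,1]$,
\[
H(p)+H'(p)(z-p)-H(z)\le\frac{(z-p)^2}{2p(1-p)}+O\Big(\frac{|z-p|^3}{b^2}\Big).
\]
For $|z-p|\le b/2$ this is Taylor's theorem. Otherwise it holds because the left side is at most $(z-p)^2/(p(1-p))$. By~\eqref{eq:moments}, $E|\xi|^3=O(N^{-3/2})$. So $H(p_t)$ loses at most $(1+o(1))/(2N)$ per iteration in expectation while $p_t\in[b,1-b]$. It must lose $\ln2-o(1)$ before $p_t$ leaves this interval, which happens no later than $T$.
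\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

We now show that the logarithmic term in Theorem~\ref{thm:upper} is necessary. A function is \emph{strictly monotone} if changing any bit from zero to one increases it.

\begin{theorem}\label{thm:lower}
For every $a\ge1$ there are $c,c',N_0>0$ with the following property. Consider the cGA, or PBIL with $2\mu\le\lambda\le N^a$. Let $N\ge N_0$, $D\ge N^{1/a}$, and $c'/\ln N\le\beta\le\frac12$. Then there is a function $f:\{0,1\}^D\to\R$ whose first bit weakly prefers a one and for which
\[
\beta_f\le\beta\qquad\text{and}\qquad\Pr[T>c\beta N\ln N]\ge\tfrac13 .
\]
If $D\ge N^{21a}$, then $f$ can be chosen strictly monotone.
\end{theorem}

For $\beta<c'/\ln N$, a neutral bit already has $E[T]=\Omega(N(1+\beta\log N))$. Together with Theorem~\ref{thm:upper}, this yields our main result.

\begin{corollary}\label{cor:main}
Under these assumptions on $\lambda$, $N$, and $D$, and uniformly in $\beta\in[0,\frac12]$, the maximum of $E[T]$ over all $f$ whose first bit weakly prefers a one with $\beta_f\le\beta$ is $\Theta(N(1+\beta\log N))$.
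\end{corollary}

The idea is to leave the bit almost neutral, but to reflect its frequency at a level $1/q$, where $q$ is a small power of $N$. For this, the fitness function has to learn $p_t$. It can do so only by reacting to the first bit, and this reaction pushes $p_t$ upwards. We therefore measure in short and weak pulses, timed by a linear statistic $C$ of the other bits. The result is written into a second statistic $M$ and amplified until a single sample reveals it. This cycle of erasing, measuring, and acting is that of Szilard's version of Maxwell's demon~\cite{Bennett}. We first analyze a model with Gaussian noise and then generate the noise from further bits.

Besides Hoeffding's inequality, we use three standard tools.
\begin{itemize}
\item By Burkholder's inequality~\cite{Burk}, martingale differences $X_1,\dots,X_k$ satisfy $E[\max_j|X_1+\dots+X_j|^4]=O(k^2\max_iE[X_i^4])$.
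\item The entropy inequality states that $P(\mathcal E)\ln(1/Q(\mathcal E))\le\KL(P\|Q)+\ln2$ for all probability measures $P,Q$ and events $\mathcal E$.
\item By the Berry--Esseen theorem, a sum of independent centered variables bounded by $b$, with total variance $s^2$, has Kolmogorov distance $O(b/s)$ from $\mathcal N(0,s^2)$.
\end{itemize}
In this section, $N$ is sufficiently large, and implicit constants depend only on $a$.

\subsection{The Construction}

Let $q$ be the largest even integer with $q\le N^{1/(48000a)}$, and put
\[
n=q^{2400},\quad A=q^{500},\quad\Delta=q^{-20},\quad\ell=q^{-100},\quad t_1=\lfloor\tfrac1{16}\beta N\ln q\rfloor,\quad t^*=\lfloor\tfrac18N\ln q\rfloor .
\]
Then $n^{20}\le N^{1/a}$, $w\le n^{-10}$, and $\ln q=\Theta(\ln N)$. For $t\le t^*$ we have $\sigma_t^2\ge q^{-1/4}$.

Fix deterministic noise levels $\nu_t\in[\sigma_t,1]$. Define a time scale by $u_0=0$ and $u_{t+1}=u_t+\delta_t$, where
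\[
\delta_t=\frac{\sigma_t^2}{\nu_tN}\in\Big[\frac{q^{-1/4}}N,\frac1N\Big]\qquad(t\le t^*).
\]
The \emph{clock} and the \emph{memory} are
\[
C(x)=\frac1{\sqrt n}\sum_{j=2}^{n+1}(2x_j-1),\qquad M(x)=\frac1{\sqrt n}\sum_{j=2}^{n+1}(-1)^j(2x_j-1).
\]

For $i=1,2,3$, let $\chi_i$ be the $\Delta$-periodic function on $\R$ which on $[0,\Delta]$ is the symmetric tent with support $[(i-1)\ell,i\ell]$ and integral $1$. Put
\[
\kappa=(30\chi_3-40\chi_1)\ln q,\qquad\eta=q^{-28}\chi_2 .
\]
Let $\varphi(y)$ be $q^{18}$ for $y\le3q$ and $0$ for $y\ge4q$. Let $\zeta(u)$ be $1$ for $u\le u_{t_1}$ and $0$ for $u\ge u_{t_1}+\Delta$. Both functions are linear in between. Let $\hat y$ be the point of $[-2q^2,2q^2]$ closest to $y$. Finally, define
\begin{align*}
R(u,y,x_1)&=\tfrac12\kappa(u)\hat y^2+x_1\big(\eta(u)(\hat y+2q^2)+\zeta(u)\varphi(y)+q^{-4}\big),\\
v(x)&=A\,C(x)+R\big(C(x)/A,\,M(x),\,x_1\big).
\end{align*}
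The term with $\kappa$ erases and amplifies, the term with $\eta$ measures, and the term with $\varphi$ reflects.

The tents have height $2/\ell$ and slopes $\pm4/\ell^2$. Hence $|R|\le q^{205}$, and $R$ is $q^{205}$-Lipschitz in each of $u$ and $y$. Changing one of the bits $2,\dots,n+1$ from zero to one therefore increases $v$ by at least $2(A-2q^{205})/\sqrt n>0$. The coefficient of $x_1$ is positive as well. Thus $v$ is strictly monotone on $\{0,1\}^{n+1}$.

Let $Z_{(1)}\ge\dots\ge Z_{(\lambda)}$ be sorted independent standard normal variables, and let $\psi=\sum_k\gamma_kE[Z_{(k)}]$. The maximum of two such variables has mean $1/\sqrt\pi$. Moreover, for $\lambda\ge2\mu$, the sum of the $\mu$ largest values is at least the sum of the maxima of $\mu$ disjoint pairs. So for both algorithms $\psi\ge\sum_k|\gamma_k|/\sqrt\pi$, and
\[
\eps:=\frac1{N\psi}\le2w .
\]
In the \emph{noisy model}, the algorithm runs on $\{0,1\}^{n+1}$, and a sample $x$ drawn from $p^t$ receives the fitness $\eps v(x)+\nu_tZ$ with a fresh standard normal variable $Z$.

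\subsection{One Iteration of the Noisy Model}

We write $E_t$, $\Var_t$, and $\Cov_t$ for moments of a single sample from $p^t$. For $S\in\{x_1,C,M\}$, let $S_t=E_t[S]$ and $d_t(S)=E[S_{t+1}-S_t\mid\mathcal F_t]$. These three statistics are affine and bounded by $\sqrt n$. Their variances are at most $1$, and their fourth central moments are $O(1)$. Part~(a) of the next lemma is a form of Price's covariance identity~\cite{Price}.

\begin{lemma}\label{lem:step}
Let $t<t^*$ and $h=v/\nu_t$. For every value of $p^t$, the following holds.
\begin{enumerate}
\item[(a)] $d_t(S)=\frac1N(\Cov_t(S,h)+O(\frac1n))=\delta_t\sigma_t^{-2}(\Cov_t(S,v)+O(\frac1n))$.
\item[(b)] $E[(S_{t+1}-S_t)^2\mid\mathcal F_t]\le\frac1N(\Var_t(S)+O(\frac1n))$ and $E[(S_{t+1}-S_t)^4\mid\mathcal F_t]=O(N^{-2})$.
\item[(c)] The law of $p^{t+1}$ given $p^t$ has Kullback--Leibler divergence $O((1+\Var_t(h))\ln(N)/N)$ from the corresponding law for a constant function.
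\end{enumerate}
\end{lemma}

\begin{proof}
Note that $|h|\le n$ and $\eps\le2n^{-10}$. The samples are ranked by the scores $Y=Z+\eps h(x)$. Condition on the sorted scores $Y_{(k)}$, and let $W=1+\max_k|Y_{(k)}|$. Then $E[W^j]=O(\ln^{j/2}N)$ for fixed $j$. Under this conditioning, the $x^{(k)}$ are independent. With respect to the sampling distribution, $x^{(k)}$ has a density proportional to $e^{y_k}$, where
\[
y_k=\eps Y_{(k)}h-\tfrac12\eps^2h^2,\qquad|y_k|\le\eps nW .
\]
Write $E^{(k)}$ for the expectation under this law. Under the tilt $e^{\theta y_k}$, the first two derivatives in $\theta$ of the mean of a function $g$ are joint cumulants of $(g,y_k)$ and of $(g,y_k,y_k)$. Hence Taylor's theorem gives
\begin{align}
E^{(k)}[g]&=E_t[g]+O(\|g\|_\infty\,\eps nW),\label{eq:tilt1}\\
E^{(k)}[g]&=E_t[g]+\Cov_t(g,y_k)+O(\|g\|_\infty(\eps nW)^2).\label{eq:tilt2}
\end{align}
Let $\bar S=S-S_t$, so that $S_{t+1}-S_t=\sum_k\gamma_k\bar S(x^{(k)})$.

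(a) By~\eqref{eq:tilt2}, $E^{(k)}[\bar S]=\eps Y_{(k)}\Cov_t(S,h)+O(\eps^2n^3W^2)$. Since $|Y_{(k)}-Z_{(k)}|\le\eps n$, we can replace $Y_{(k)}$ by $Z_{(k)}$ within this error. Summing with the weights and using $\eps\sum_k|\gamma_k|\le2/N$, we obtain
\[
d_t(S)=\eps\psi\Cov_t(S,h)+O(\eps n^3\ln(N)/N),
\]
which is the claim.

(b) Given the scores, the increment has mean $O(n^2W/N)$ by~\eqref{eq:tilt1}. By independence and~\eqref{eq:tilt1}, its variance is at most $(\Var_t(S)+O(\eps n^2W))/N$, and its fourth central moment is $O((1+\eps n^3W)/N^2)$. Now average over the scores.

(c) By Jensen's inequality and~\eqref{eq:tilt2}, the divergence of the conditional law of $x^{(k)}$ from the sampling distribution is
\[
E^{(k)}[y_k]-\ln E_t[e^{y_k}]\le E^{(k)}[y_k]-E_t[y_k]=\Var_t(y_k)+O((\eps nW)^3).
\]
The expectation of this is $O(w^2(1+\Var_t(h))\ln N)$. Only $1/(Nw^2)$ ranks enter the update. The claim follows because divergence is additive for products, is convex, and does not increase under maps.
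\end{proof}

\subsection{The Frequency Is Reflected}

Let $J$ be the random set of all $t<t^*$ with $p_t\ge5/q$ or $t\ge t_1$. By Lemma~\ref{lem:push}, $d_t(x_1)\ge0$ for all~$t$.

\begin{lemma}\label{lem:control}
In the noisy model, with probability $1-O(1/q)$,
\begin{equation}\label{eq:good}
p_t\ge\frac1q\ \text{ for all }t\le t_1\qquad\text{and}\qquad\sum_{t\in J}d_t(x_1)\le\frac1q .
\end{equation}
\end{lemma}

\begin{proof}
The $k$-th \emph{cycle} consists of the times $t<t^*$ with $u_t\in[k\Delta,(k+1)\Delta)$. Its $i$-th \emph{pulse}, $i=1,2,3$, consists of those with $u_t-k\Delta\in[(i-1)\ell,i\ell)$. The remaining times form its \emph{rest}. All these sets are deterministic. There are at most $q^{21}$ cycles, of which the last may be incomplete. A cycle has at most $q\Delta N$ elements, and a pulse at most $q\ell N$. Comparing with the integral, we see that over a complete $i$-th pulse,
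\begin{equation}\label{eq:riemann}
\sum_t\chi_i(u_t)\delta_t=1+O(1/(\ell N))=1+O(1/n).
\end{equation}

\emph{Step 1: two likely events.} Let $\mathcal E_1$ be the event that for all $t\le t^*$,
\[
|\Var_t(C)-\sigma_t^2|\le n^{-1/4}\qquad\text{and}\qquad|\Cov_t(C,M)|\le n^{-1/4}.
\]
Here $\Var_t(C)=\Var_t(M)$ is the average of the $n$ numbers $4p_j^t(1-p_j^t)$, and $\Cov_t(C,M)$ is their alternating average. On a constant function, \eqref{eq:sigma} and Hoeffding's inequality show that $\mathcal E_1$ fails with probability at most $4(t^*+1)e^{-2\sqrt n}\le e^{-\sqrt n}$. We always have $\Var_t(v)\le4A^2$. By Lemma~\ref{lem:step}(c) and the chain rule, the run of the noisy model up to time $t^*$ has divergence $O(q^{1001})$ from the run on a constant function. Since $\sqrt n=q^{1200}$, the entropy inequality gives $\Pr[\mathcal E_1]=1-O(1/q)$.

Call $S_{t+1}-S_t-d_t(S)$ the \emph{fluctuation} of $S$ at time $t$. Let $\mathcal E_2$ be the event that, for all three statistics, the sum of the fluctuations has absolute value at most $q^{-4}$ over every subinterval of a cycle, and at most $q^{-40}$ over every subinterval of a pulse. By Lemma~\ref{lem:step}(b) and the inequalities of Burkholder and Markov, $\mathcal E_2$ fails with probability
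\[
O\big(q^{21}\big((q\Delta)^2q^{16}+(q\ell)^2q^{160}\big)\big)=O(1/q).
\]
We show that every trajectory in $\mathcal E_1\cap\mathcal E_2$ satisfies~\eqref{eq:good}.

\emph{Step 2: the clock.} We have $\Cov_t(C,v)=A\sigma_t^2+O(q^{205})$. Summing Lemma~\ref{lem:step}(a) and the fluctuations gives $C_t=Au_t+O(q^{206})$. As $\Var_t(C)\le1$, it follows that $E_t[(C/A-u_t)^2]^{1/2}=O(q^{-294})$. By the Lipschitz bound on $R$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:clock}
\Cov_t(S,v)=A\Cov_t(S,C)+\Cov_t\big(S,R(u_t,M,x_1)\big)+O(q^{-89}).
\end{equation}

\emph{Step 3: the frequency moves little in one cycle.} The bit $x_1$ is independent of $(C,M)$. So~\eqref{eq:clock} gives $d_t(x_1)=g_t+r_t$, where
\[
g_t=\delta_t\sigma_t^{-2}p_t(1-p_t)\zeta(u_t)E_t[\varphi(M)],\qquad|r_t|=O\big(q^{1/4}\delta_t(q^2\eta(u_t)+q^{-4})\big).
\]
Here $0\le g_t\le q^{18+1/4}\delta_t$. Over one cycle, the $g_t$ sum to $O(q^{-7/4})$, and by~\eqref{eq:riemann} the $|r_t|$ sum to $O(q^{-23})$. Consequently, $p_t$ varies by $O(q^{-7/4})$ between the start of a cycle and the start of the next.

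\emph{Step 4: the memory.} Hoeffding's inequality shows that a sample from $p^t$ satisfies
\begin{equation}\label{eq:read}
\Pr[|M-M_t|\ge s]\le2e^{-s^2/2}.
\end{equation}
Suppose that $|M_t|\le\frac32q^2$. Then, by~\eqref{eq:read}, replacing $\hat M$ by $M$ changes~\eqref{eq:clock} by $o(1)$. Moreover,
\begin{gather*}
\Cov_t(M,\tfrac12M^2)=M_t\Var_t(M)+O(n^{-1/2}),\\
\Cov_t(M,x_1(M+2q^2))=p_t\Var_t(M),\qquad\Cov_t(M,x_1\varphi(M))=O(q^{18}).
\end{gather*}
With $\mathcal E_1$ we get $d_t(M)=\delta_t(\kappa(u_t)M_t+\eta(u_t)p_t+O(q^{19}))$. Thus, as long as $|M_t|\le\frac32q^2$,
\begin{equation}\label{eq:rec}
M_{t+1}=(1+\kappa(u_t)\delta_t)M_t+\eta(u_t)\delta_tp_t+e_t,
\end{equation}
where the $e_t$ sum to $O(q^{-40})$ over every subinterval of a pulse and to $O(1/q)$ over every subinterval of a cycle.

Within a pulse, the factors $1+\kappa(u_t)\delta_t$ are positive and lie on one side of $1$. When~\eqref{eq:rec} is unrolled, the coefficients of the $e_t$ are therefore monotone in $t$. By partial summation, the $e_t$ contribute $O(q^{-40})$ times the largest coefficient. Now assume that a cycle starts with $|M_t|\le q^2+1$, as the first one does. Then~\eqref{eq:riemann} and~\eqref{eq:rec} give the following.
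\begin{itemize}
\item In the first pulse, the factors are at most $1$ and have product $O(q^{-40})$. The pulse ends with $M_t=O(q^{-38})$.
\item The second pulse ends with $M_t=q^{-28}\bar p+O(q^{-38})$, where $\bar p$ is a weighted average of the $p_t$ in this pulse.
\item In the third pulse, the factors are at least $1$ and have product $q^{30}(1+O(\ln(q)/n))$. The pulse ends with $M_t=q^2\bar p+O(q^{-8})$.
\item During the rest, $M_t$ changes by $O(1/q)$.
\end{itemize}
At all intermediate times, the same estimates give $|M_t|\le q^2+2$. By induction on $t$, \eqref{eq:rec} thus remains valid, and the next cycle again starts with $|M_t|\le q^2+1$. With Step~3, we conclude that
\begin{equation}\label{eq:memory}
M_t=q^2p_t+O(q^{1/4})\qquad\text{during every rest.}
\end{equation}

\emph{Step 5: the drift in $J$.} Over the whole run, the $|r_t|$ sum to $O(q^{-2})$. The $g_t$ sum to $O(q^{-60})$ over all pulses. Because of $\zeta$, they sum to $O(q^{-7/4})$ over all $t\ge t_1$. At a time in a rest with $p_t\ge5/q$, \eqref{eq:memory} gives $M_t\ge4.5q$, and so $E_t[\varphi(M)]\le2q^{18}e^{-q^2/8}$ by~\eqref{eq:read}. Altogether, $\sum_{t\in J}d_t(x_1)=O(q^{-7/4})\le1/q$.

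\emph{Step 6: the reflection.} Consider a cycle that lies entirely before $t_1$ and starts with $p_t\ge1.5/q$. If it starts above $2/q$, then it ends above $1.5/q$ by Step~3. Otherwise, $p_t\in[1/q,2.5/q]$ throughout the cycle. During its rest we then have $M_t\le2.6q$, hence $E_t[\varphi(M)]\ge q^{18}/2$ and $g_t\ge q^{17}\delta_t/4$. The $\delta_t$ of the rest sum to at least $\Delta/2$, so the $g_t$ sum to at least $q^{-3}/8$. This outweighs the $r_t$ and the fluctuations, and the cycle ends higher than it started. By induction, every cycle starting no later than $t_1$ starts with $p_t\ge1.5/q$. Step~3 now gives $p_t\ge1/q$ for all $t\le t_1$.
\end{proof}

\begin{lemma}\label{lem:noisy}
In the noisy model, $\Pr[T>t_1]\ge\frac25$ and
\[
E[p_{T\wedge t^*}]+\Pr[T>t^*]\le\tfrac12+\tfrac18\beta+O(1/\ln q).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time $t$ at which $t=T\wedge t^*$, or $t\le t_1$ and $p_t<1/q$, or $\sum_{s\in J,\,s\le t}d_s(x_1)>1/q$. This is a stopping time, and $\tau=T\wedge t^*$ whenever~\eqref{eq:good} holds. Let $\tau'=\tau\wedge t_1$.

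The function $\Psi=\Psi_{5/q}$ has derivative $0$ on $[0,5/q]$ and derivative at most $\ln q$ on $[0,1]$. For $t<\tau'$ we have $p_t\ge1/q$, so Lemma~\ref{lem:step}(b) gives $E[(p_{t+1}-p_t)^2\mid\mathcal F_t]\le2p_t/N$. Summing Lemma~\ref{lem:psi} over $t<\tau'$ yields
\[
E[\Psi(p_{\tau'})]\le\Psi(\tfrac12)+\frac{\ln q}q+\frac{2t_1}N .
\]
Since $\Psi(z)=z\ln q+O(1)$ on $[0,1]$, this means that
\begin{equation}\label{eq:mean}
E[p_{\tau'}]\le\tfrac12+\tfrac18\beta+O(1/\ln q).
\end{equation}
If~\eqref{eq:good} holds and $T\le t_1$, then the boundary that is hit is the upper one, and $p_{\tau'}\ge1-w$. Markov's inequality gives $\Pr[T\le t_1]\le\frac9{16}+o(1)\le\frac35$.

All times in $[\tau',\tau)$ belong to $J$, so $E[p_\tau-p_{\tau'}]\le1/q$. Inequality~\eqref{eq:stopped} holds in the noisy model as well, by Lemma~\ref{lem:push}, and it gives $E[\tau-\tau']=O(N)$. Since $\tau=t^*$ implies $\tau-\tau'\ge t^*/2$, we obtain $\Pr[\tau=t^*]=O(1/\ln q)$. The second claim now follows from~\eqref{eq:mean} and Lemma~\ref{lem:control}.
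\end{proof}

\subsection{Removing the Noise}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $f(x)=\eps v(x)+U(x)$, where $U$ depends only on the bits $n+2,\dots,D$. We choose $U$ and the $\nu_t$ so that the following holds.

\begin{quote}
$(\ast)$ With probability $1-O(1/q)$, at all times $t<t^*$ of the run on $f$, some translate of the law of $U$ under $p^t$ has Kolmogorov distance at most $N^{-4a}$ from $\mathcal N(0,\nu_t^2)$.
\end{quote}

This suffices. Consider an iteration in which the distance bound holds, and fix the first $n+1$ bits of all samples. A common translation does not affect the ranking. Replace the $\lambda$ independent values of $U$ by normal variables, one at a time. Given all other fitness values, the ranking depends only on which of at most $2\lambda$ intervals (possibly single points) contains the replaced value. So in total the law of the ranking changes by $O(\lambda^2N^{-4a})$ in total variation.

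We can therefore couple the run on $f$ with the noisy model so that the first $n+1$ frequencies agree up to time $t^*$, except with probability $O(1/q+t^*\lambda^2N^{-4a})=O(1/q)$. For the run on $f$, Lemma~\ref{lem:noisy} then gives $\Pr[T>t_1]\ge\frac13$ and
\[
\beta_f\le E[p_{T\wedge t^*}]+\Pr[T>t^*]-\tfrac12\le\tfrac18\beta+O(1/\ln N).
\]
This is at most $\beta$ if $c'$ is large enough. As $t_1=\Theta(\beta N\ln N)$, it remains to establish $(\ast)$.

\emph{Strictly monotone functions.} Let $D\ge N^{21a}$ and $m=D-n-1\ge N^{20a}$. Take $\nu_t=\sigma_t$ and $U(x)=m^{-1/2}\sum_{j>n+1}(2x_j-1)$. Then $f$ is strictly monotone. On a constant function, by~\eqref{eq:sigma} and Hoeffding's inequality,
\[
\Pr\big[\exists t\le t^*:|\Var_t(U)-\sigma_t^2|>m^{-1/4}\big]\le2(t^*+1)e^{-2\sqrt m}.
\]
On any function, each ranked tuple of samples is at most $\lambda!$ times as likely as on a constant function. For the run on $f$, the probability above is thus larger by a factor of at most $(\lambda!)^{t^*}\le\exp(N^{3a})$, and it remains $O(1/q)$. Outside this event, the Berry--Esseen theorem and a comparison of the two variances bound the Kolmogorov distance by $O(qm^{-1/4})\le N^{-4a}$.

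\emph{All dimensions $D\ge N^{1/a}$.} Take $\nu_t=1$ and $r=\lceil\ln^2N\rceil$. We use $r$ disjoint blocks of $2n$ bits each, which fit because $(2r+1)n+1\le n^2\le D$. All further bits are ignored. The parities of the blocks are the binary digits of an integer $k\in[0,2^r)$, and $U(x)$ is the quantile of $\mathcal N(0,1)$ at $(k+\frac12)2^{-r}$.

Split each block into two halves of $n$ bits. Call a half \emph{healthy} at time $t$ if its frequencies satisfy $\sum_j4p_j^t(1-p_j^t)\ge n/q$. The parity of a healthy half has bias
\[
\prod_j|1-2p_j^t|=\prod_j\big(1-4p_j^t(1-p_j^t)\big)^{1/2}\le e^{-n/(2q)}\le e^{-\sqrt n}.
\]
While all halves are healthy, the Kolmogorov distance in $(\ast)$ is at most $2^{-r}+re^{-\sqrt n}\le N^{-4a}$.

Let $\tau$ be the first time at which some half is not healthy, and fix a half $B$. Before $\tau$, the parities of the other half of its block in the $\lambda$ samples are within total variation distance $\lambda e^{-\sqrt n}$ of independent uniform bits. If they were exactly uniform, the ranking would be independent of the bits in $B$, and the frequencies in $B$ would perform independent neutral steps. So up to time $\tau\wedge t^*$, these frequencies can be coupled with a run on a constant function, except with probability $t^*\lambda e^{-\sqrt n}$. In that run, by~\eqref{eq:sigma} and Hoeffding's inequality, $B$ is healthy up to time $t^*$ except with probability $t^*e^{-\sqrt n}$. A union bound over the halves gives $\Pr[\tau\le t^*]\le2rt^*(\lambda+1)e^{-\sqrt n}=O(1/q)$.
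\end{proof}

\section{Extension to EDAs with Margins: Reaching the Preferred Boundary}\label{sec:margins}

Now let $D\ge4$ and $m=1/D$, and suppose that after each update every frequency is moved to the closest point of $[m,1-m]$. Let $T^+=\min\{t\mid p_t=1-m\}$. This is the hitting time for which~\cite{DZ} asks for a bound in expectation or in the sense of domination.

\begin{theorem}\label{thm:margins}
Consider the cGA or PBIL with margins.
\begin{enumerate}
\item[(a)] There is an integer $B=O(N(wD+\log D))$ such that for every function whose first bit weakly prefers a one and every initial frequency vector, $E[T^+]\le B$ and $\Pr[T^+>2kB]\le2^{-k}$ for all $k\in\mathbb N$.
\item[(b)] For a neutral bit with $p_0=\frac12$, we have $E[T^+]\ge\frac14N\max\{wD,\ln(D/2)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $y(z)=\min\{z,1-z\}$. Let $G$ be the continuously differentiable convex function on $\R$ that vanishes for $z\le m/2$, is affine for $z\ge1-m/2$, and in between satisfies $G''(z)=(y(z)+w)/y(z)^2$. Then $G$ is nondecreasing, and $G(2)=O(wD+\log D)$.

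Let $p\in[m,1-m]$ and $y=y(p)$, and let $\xi$ be a neutral step from $p$. Within distance $y/2$ of $p$ we have $G''\ge\frac49(y+w)/y^2$. Therefore
\[
G(p+\xi)-G(p)-G'(p)\xi\ge\frac29\cdot\frac{y+w}{y^2}\,|\xi|\min\{|\xi|,y/2\}\ge\frac{y+w}{9y}\cdot\frac{\xi^2}{y+|\xi|}.
\]
By~\eqref{eq:moments} and $1/N\le w$, we have $E[\xi^4]/E[\xi^2]\le3yw+w^2\le4(y+w)^2$. Jensen's inequality for the law of $\xi$ weighted by $\xi^2$ gives
\[
E\Big[\frac{\xi^2}{y+|\xi|}\Big]\ge\frac{E[\xi^2]}{y+\sqrt{E[\xi^4]/E[\xi^2]}}\ge\frac{y}{6N(y+w)}.
\]
So a neutral step increases $G$ by at least $1/(54N)$ in expectation.

Lemma~\ref{lem:push} describes the update before the margins are applied. Neither its term $b_t$ nor the lower margin can decrease $G$. The upper margin can be ignored, since it does not act before the step that ends at time $T^+$, and the unrestricted frequency is at most $2$. Optional stopping yields $E[T^+]\le B:=\lceil54N\,G(2)\rceil$. As this holds from every state, applying Markov's inequality to successive periods of $2B$ iterations gives the tail bound.

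(b) The lower margin raises the frequency by at most $m/(Nw)$ per iteration in expectation. For PBIL, this is because the updated frequency is at least $(1-\rho)m$ and $\rho=1/(Nw)$. For the cGA, the margin acts only when $p_t=m$, with probability at most $m$, and it then adds $w\le1/(Nw)$. The frequency has to rise by $\frac12-m\ge\frac14$, so $E[T^+]\ge\frac14NwD$.

Next, applying the margins does not increase $\Psi_m$. By Lemma~\ref{lem:psi} and~\eqref{eq:moments}, $\Psi_m(p_t)$ grows by at most $1/N$ per iteration in expectation. (A negative unrestricted frequency occurs only for the cGA at $p_t=m$, where the inequality of Lemma~\ref{lem:psi} is trivial.) Since $\Psi_m(1-m)-\Psi_m(\frac12)\ge\frac14\Psi_m'(\frac12)=\frac14\ln(D/2)$, the claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

We have extended the sharp hitting time bounds of~\cite{DZ} from neutral bits to all bits with a weak preference. By symmetry, the results also hold for bits that prefer a zero. The worst-case expected times are as follows, with the middle column subject to the assumptions of Theorem~\ref{thm:lower}.

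\begin{center}
\begin{tabular}{llll}
\hline
 & neutral bit~\cite{DZ} & weak preference & preferred margin\\
\hline
cGA & $\Theta(K^2)$ & $\Theta(K^2\log K)$ & $\Theta(KD+K^2\log D)$\\
UMDA & $\Theta(\mu)$ & $\Theta(\mu\log\mu)$ & $\Theta(D+\mu\log D)$\\
PBIL & $\Theta(\mu/\rho^2)$ & $\Theta(\mu\rho^{-2}\log(\mu/\rho))$ & $\Theta(D/\rho+\mu\rho^{-2}\log D)$\\
\hline
\end{tabular}
\end{center}

For runtime analyses, this settles when a bit with a preference may be treated as neutral. Doing so gives a valid upper bound on the time to reach the preferred margin. For the time to reach either boundary without margins, it can be wrong by a factor of order $\log N$, and by no more. Theorem~\ref{thm:upper} also shows that such a delay has a benefit: a bit that stays undecided for an expected time of order $N\log N$ has a constant advantage.

We did not optimize the exponents in Section~\ref{sec:lower}, and the construction makes no claim about practical parameter sizes. We also do not know the worst case of $E[T]$ when $D$ grows more slowly than every power of $N$.

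\end{document}
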